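\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Plin}{P_{\mathrm{lin}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The Price of Synchrony without Linearization:\\ Sharp Loss Bounds for Unloaded Power Networks\\ with Noise Proportional to Damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the steady-state resistive losses of a network of $N$ generators governed by the nonlinear swing equations. We assume constant voltages, zero net power injections, conductances that are neglected in the dynamics, and independent white disturbances with intensity proportional to damping. For a common resistance-to-reactance ratio, Bamieh and Gayme showed that the linearized losses are proportional to $N-1$ and independent of topology. We prove that the nonlinear losses never exceed twice their value, for every connected network and every noise level, and that the factor two is best possible. We also determine the losses up to a factor of four from the weighted degrees alone. When the noise is small compared with every line susceptance, the linear formula is a strict underestimate, and its relative error is at most of first order in the noise intensity, uniformly in size and topology. Further bounds cover networks with many weak lines and lines with unequal resistance-to-reactance ratios.
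\end{abstract}

\section{Introduction}

Power grids are moving toward large numbers of small generators whose output fluctuates. The fluctuations push the generator phases apart, and the currents that pull them back dissipate power in the lines. Bamieh and Gayme \cite{BG} named this loss the price of synchrony and computed it as the squared $H^2$ norm of the linearized swing equations. For $N$ identical generators and a common resistance-to-reactance ratio $\alpha$, their result is
\[
\Plin=\alpha T(N-1),
\]
where $T$ is the disturbance intensity divided by twice the damping.

This calculation has been extended to unequal line ratios \cite{TBG,SM} and to variable voltages \cite{TGS}. Related quadratic metrics have been studied for heterogeneous machines \cite{PBD,PM}, for colored or correlated noise \cite{CBJ,JS}, and as objectives in network design \cite{OBA}. All of these calculations use linearized dynamics. For a fixed network, linearization is justified as $T\to0$. The formula for $\Plin$, however, is of most interest when $N$ is large and $T$ is fixed. In that regime some lines may carry large angle differences at any given time, and a meshed network may have many stable equilibria with loop flows. It is then unclear whether the losses are even of order $NT$.

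The stationary law of the nonlinear model is a Gibbs distribution, a fact that has been used to simulate cascading failures \cite{Mat}. In our setting it is the law of the XY model of statistical mechanics, and the losses are proportional to its mean energy. On periodic cubic lattices, the infrared bound of Fr\"ohlich, Simon and Spencer \cite{FSS} bounds this energy by twice its linearized value. That method relies on reflection symmetries which a power network does not have. On general graphs, Disertori and Mihailescu \cite[Thm.~3.3]{DM} recently compared the model with its linearization. Their error term is proportional to the number of lines and worsens with the length of the cycles.

In this paper we obtain comparisons that hold on every connected graph and do not deteriorate with its size. We keep the remaining features of the state-space model in \cite{BG}: constant voltages, zero net injections, and no conductances in the dynamics. Inertias and dampings may differ between generators, provided that the disturbance intensities are proportional to the dampings. Let $P$ be the expected steady-state loss, and let $d_i$ be the total susceptance at bus $i$. Our main result, equation \eqref{eq:main}, is that for a common ratio $\alpha$ and every $T>0$,
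\[
P\le 2\Plin
\qquad\text{and}\qquad
\frac{\alpha}{2}\sum_i\min\{d_i,T\}\le P\le 2\alpha\sum_i\min\{d_i,T\}.
\]
All three constants are optimal. If the smallest line susceptance $b_{\min}$ satisfies $T\le\frac34b_{\min}$, we also prove
\[
1<\frac{P}{\Plin}\le 1+1.1\,\frac{T}{b_{\min}},
\]
and the order of this error is optimal. The formula of \cite{BG} is thus the small-noise limit of the nonlinear losses, uniformly over all networks.

The linear formula amounts to Foster's theorem on effective resistances \cite{Foster}, and our argument provides a nonlinear substitute for that theorem. It combines integration by parts, as used for the XY model in \cite{Mermin,AS}, with a comparison between correlations of cosines and correlations of sines. The comparison with constant one is known; see \cite[Appendix~A]{EL} and the Gaussian inequalities of \cite{Dunlop}. That version would suffice in our argument for the factor two. For the error bounds we improve its constant to one that vanishes as the phases become coherent, using the Lee--Yang theorem of \cite{LS}.

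Section~\ref{sec:model} describes the model. Section~\ref{sec:perf} proves the correlation inequality, derives the loss bounds, and then examines the accuracy of the $H^2$ norm in three settings. Section~\ref{sec:ex} shows that the bounds are sharp, and Section~\ref{sec:conc} concludes.

\section{Problem Formulation}\label{sec:model}

Consider a connected network with $N\ge2$ buses, each at unit voltage magnitude. A line $e=\{i,j\}$ has susceptance $b_e=b_{ij}>0$ and conductance $g_e=\alpha_eb_e$, where $\alpha_e>0$. We set $b_{ij}=0$ if there is no such line, and write
\[
d_i=\sum_jb_{ij},\qquad b_{\min}=\min_eb_e,\qquad \theta_{ij}=\theta_i-\theta_j .
\]
The Laplacians with weights $b_e$ and $g_e$ are $L_B$ and $L_G$. The angles $\theta_i\in\mathbb{R}/2\pi\mathbb{Z}$ obey
\begin{equation}\label{eq:swing}
M_i\ddot\theta_i+\beta_i\dot\theta_i=-\sum_jb_{ij}\sin\theta_{ij}+\sqrt{2T\beta_i}\;\mathrm{w}_i .
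\end{equation}
Here $M_i\ge0$, $\beta_i>0$, $T>0$, and the $\mathrm{w}_i$ are independent unit white noises. The model of \cite{BG} is the linearization of the case $M_i=1$, $\beta_i=\beta$, $T=1/(2\beta)$.

Define
\[
U(\theta)=\sum_{\{i,j\}}b_{ij}(1-\cos\theta_{ij}),
\]
and let $\omega_i=\dot\theta_i$ at buses with $M_i>0$. Substitution into the Fokker--Planck equation shows that the density proportional to $\exp[-(U+\frac12\sum_iM_i\omega_i^2)/T]$ is invariant.

The process converges to this law from every initial state. Indeed, the coupling forces are bounded and enter only equations that contain noise. By Girsanov's theorem, the transition probabilities are equivalent to those of the uncoupled system, which have positive densities. They are therefore mutually equivalent, and Doob's theorem \cite[Thm.~4.2.1]{DZ} gives convergence of the expectations of bounded functions. From now on, $\E$ denotes expectation under the stationary law of the angles,
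\begin{equation}\label{eq:gibbs}
\mathrm{const}\cdot\exp\Big(\sum_{\{i,j\}}J_{ij}\cos\theta_{ij}\Big)\,d\theta,\qquad J_{ij}:=b_{ij}/T,
\end{equation}
where $d\theta$ is the uniform probability measure.

\begin{rem}
A bus with $M_i=0$ represents a droop-controlled inverter or a frequency-dependent load. Since \eqref{eq:gibbs} does not involve $M_i$ or $\beta_i$, our results cover any mixture of such buses with synchronous machines.
\end{rem}

\begin{rem}
In the linear model, balanced constant injections can be removed by shifting the angles. This is not possible in \eqref{eq:swing}, so zero net injection is a true restriction here. We also treat only persistent disturbances, and not the responses to impulses or initial conditions that the $H^2$ norm describes in the linear case.
\end{rem}

\section{System Performance}\label{sec:perf}

Let $z_i=e^{\ii\theta_i}$ and $c_{ij}=\E\cos\theta_{ij}$, and write $c_e=c_{ij}$ for a line $e=\{i,j\}$. This line dissipates $g_e|z_i-z_j|^2$, so the expected total loss is
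\begin{equation}\label{eq:P}
P=\sum_e\alpha_e\ell_e,\qquad \ell_e:=2b_e(1-c_e).
\end{equation}
Let $R_e=\max_\xi(\xi_i-\xi_j)^2/\xi^TL_B\xi$ be the effective reactance across $e$, the maximum being over nonconstant $\xi$. Foster's theorem states that $\sum_eb_eR_e=\tr(L_B^\dagger L_B)=N-1$. The linearized loss is \cite{BG,TBG}
\begin{equation}\label{eq:Plin}
\Plin=T\tr(L_B^\dagger L_G)=T\sum_e\alpha_eb_eR_e .
\end{equation}
It equals $\alpha T(N-1)$ when every $\alpha_e$ equals $\alpha$. (The final display in \cite{BG} omits a factor $\frac12$ that is present in its derivation.)

We use three standard facts about \eqref{eq:gibbs}.
\begin{enumerate}[(F1)]
\item $\E\cos(n\cdot\theta)\ge0$ for all $n\in\mathbb{Z}^N$, and $c_{ij}>0$ for all $i,j$. To see this, expand the density in the monomials $z_i\bar z_j$. Every term contributes nonnegatively, and a path from $i$ to $j$ contributes positively to $c_{ij}$.
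\item Each $c_{ij}$ is a nondecreasing function of each coupling $J_e\ge0$. This is Ginibre's inequality \cite{Gin}.
\item For smooth periodic $f$, integration by parts gives $\E[\partial f/\partial\theta_a]=\E[f\sum_jJ_{aj}\sin\theta_{aj}]$.
\end{enumerate}

For buses $a,j,k$, not necessarily distinct, define
\[
X^a_{jk}=\mathrm{Cov}(\cos\theta_{ja},\cos\theta_{ka}),\qquad
Y^a_{jk}=\E[\sin\theta_{ja}\sin\theta_{ka}].
\]
The addition formula for the cosine, and (F3) with $f=\sin\theta_{ak}$, give
\begin{align}
X^a_{jk}+Y^a_{jk}&=c_{jk}-c_{aj}c_{ak},\label{eq:add}\\
\sum_jJ_{aj}Y^a_{jk}&=c_{ak}\qquad(a\ne k).\label{eq:ward}
\end{align}
We first bound $X$ in terms of $Y$, and then use these two identities to bound the losses.

\subsection*{A Correlation Inequality}

Let $\HH$ be the open right half-plane. For any finite set of buses with couplings $J_{ij}\ge0$, connected or not, define the entire function
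\[
\Phi(u,v)=\int\exp\Big(\sum_{\{i,j\}}J_{ij}\cos\theta_{ij}+\sum_i(u_iz_i+v_i\bar z_i)\Big)d\theta .
\]
Its Taylor coefficients are nonnegative. Reflection of the angles gives $\Phi(u,v)=\Phi(v,u)$. Rotation gives
\begin{equation}\label{eq:rot}
\Phi(u,v)=\Phi(\zeta u,v/\zeta)
\end{equation}
for $|\zeta|=1$, and hence for all complex $\zeta\ne0$. The next lemma is a form of the two-component Lee--Yang theorem \cite{LS}. A proof is included in the Appendix.

\begin{lem}\label{lem:LY}
If every $u_i$ and $v_i$ lies in $\HH\cup\{0\}$, then $\Phi(u,v)\ne0$ and $\re(\partial_{u_k}\Phi/\Phi)\ge0$ for every $k$.
\end{lem}

This lemma constrains the network as seen from two buses. Call a probability density of an angle $\vartheta$ \emph{admissible with parameter $J\ge0$} if it equals $F(\cos\vartheta)$, where
\begin{equation}\label{eq:adm}
F(x)=Ce^{Jx}\prod_n(1+\kappa_nx),\qquad 0<\kappa_n<1,\qquad\sum_n\kappa_n<\infty .
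\end{equation}
The product may be empty, finite or infinite.

\begin{lem}\label{lem:two}
Let $a\ne j$. The density of $\vartheta=\theta_{ja}$ is admissible with parameter $J_{aj}$. Moreover, for every bus $k$ and with $z=e^{\ii\vartheta}$,
\begin{equation}\label{eq:pick}
\E\big[e^{\ii\theta_{ka}}\,\big|\,\vartheta\big]=A+Bz+\sum_s\nu_s\frac{z}{z+s},
\end{equation}
where $A,B,\nu_s\ge0$. The sum runs over those $s>0$ for which $2s/(1+s^2)$ is one of the $\kappa_n$, and it converges uniformly on $|z|=1$.
\end{lem}

\begin{proof}
By rotation invariance we may fix $\theta_a=0$. Let $\Phi$ be the function above for the network with $a$ and $j$ deleted, with $\Phi=1$ if no bus remains. For $z\ne0$ put
\[
u_i(z)=\tfrac12(J_{ia}+J_{ij}/z),\qquad v_i(z)=\tfrac12(J_{ia}+J_{ij}z),\qquad Q(z)=\Phi(u(z),v(z)).
\]
The density of $\vartheta$ is proportional to $e^{J_{aj}\cos\vartheta}Q(e^{\ii\vartheta})$. Since $Q(z)=Q(1/z)$, there is an entire function $F_0$ with $Q(z)=F_0(\frac12(z+1/z))$. For $|z|\ge1$, taking $\zeta=|z|^{1/2}$ in \eqref{eq:rot} gives $|Q(z)|\le C_1\exp(C_2|z|^{1/2})$. Thus $F_0$ has order at most $\frac12$.

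For $z\notin(-\infty,0]$, take $\zeta=\sqrt z\in\HH$. All entries of $\zeta u(z)$ and $v(z)/\zeta$ then lie in $\HH\cup\{0\}$, so $Q(z)\ne0$ by Lemma~\ref{lem:LY}. Also $Q(-1)>0$, because it is the integral of a positive function. All zeros of $F_0$ therefore lie in $(-\infty,-1)$, and Hadamard's factorization theorem gives \eqref{eq:adm}.

Formula \eqref{eq:pick} is trivial for $k\in\{a,j\}$. For other $k$, the conditional expectation is the restriction to the unit circle of
\[
\rho(z)=\frac{\partial_{u_k}\Phi}{\Phi}\big(u(z),v(z)\big)
=\zeta\,\frac{\partial_{u_k}\Phi}{\Phi}\big(\zeta u(z),v(z)/\zeta\big).
\]
This function is holomorphic off $(-\infty,0]$ and nonnegative on $(0,\infty)$. If $0<\arg z<\pi$, take $\zeta=e^{\ii\chi}$ with $\arg z-\frac\pi2<\chi<\frac\pi2$. Then $\zeta$, $\zeta/z$ and their reciprocals lie in $\HH$, so Lemma~\ref{lem:LY} gives $\re(e^{-\ii\chi}\rho(z))\ge0$. Letting $\chi\uparrow\frac\pi2$ gives $\im\rho(z)\ge0$.

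A function that is holomorphic off $(-\infty,0]$, nonnegative on $(0,\infty)$, and has nonnegative imaginary part in the upper half-plane can be written as
\[
\rho(z)=A+Bz+\int_{(0,\infty)}\frac{z}{z+s}\,\nu(ds),
\]
where $A,B\ge0$ and $\nu$ is a positive measure with $\int(1+s)^{-1}\nu(ds)<\infty$ \cite[Thm.~6.2]{SSV}. On the negative axis, away from the zeros of $Q$, our $\rho$ is holomorphic and real. By Stieltjes inversion, $\nu$ is carried by the discrete set $\{s>0:Q(-s)=0\}$. Each such $s$ satisfies $\frac12(s+1/s)=1/\kappa_n$ for some $n$. These points stay away from $1$, which gives uniform convergence on $|z|=1$.
\end{proof}

Let $m(h)=I_1(h)/I_0(h)$ be the mean of $\cos\vartheta$ under the von Mises density, which is proportional to $e^{h\cos\vartheta}$. The function $m$ increases from $0$ to $1$ on $[0,\infty)$.

\begin{lem}\label{lem:one}
For an admissible density with parameter $J$, let $c=\E\cos\vartheta$, $S=\E\sin^2\vartheta$ and $V=\mathrm{Var}(\cos\vartheta)$. Then
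\[
c\ge JS\ge0,\qquad (1-c)S\le V\le(1-c^2)S .
\]
Since $V+S=1-c^2$, the bounds on $V$ are equivalent to
\begin{equation}\label{eq:S}
\frac{1-c^2}{2-c^2}\le S\le\frac{1-c^2}{2-c}.
\end{equation}
\end{lem}

\begin{proof}
Write $x=\cos\vartheta$ and $\psi(x)=F'(x)/F(x)=J+\sum_n\kappa_n/(1+\kappa_nx)$. Integrating the derivative of $f(x)F(x)\sin\vartheta$ over the circle gives
\begin{equation}\label{eq:ibp}
\E[xf(x)]=\E\big[(1-x^2)(f'(x)+f(x)\psi(x))\big].
\end{equation}
The choice $f=1$ gives $c=\E[(1-x^2)\psi]\ge JS$.

For the lower bound on $V$, let $x_0=c-V/(1-c)$. Then $\E[(1-x)(x-x_0)]=0$, so $x_0\in[-1,1]$ and $\E[x(x-x_0)]=V/(1-c)$. The function $q(x)=(1+x)\psi(x)$ is nondecreasing on $[-1,1]$ because $\kappa_n<1$. Taking $f=x-x_0$ in \eqref{eq:ibp} gives
\[
\frac{V}{1-c}=S+\E\big[(1-x)(x-x_0)(q(x)-q(x_0))\big]\ge S .
\]

For the upper bound, note that $c=0$ forces $\psi=0$, in which case $V=S=\frac12$. Otherwise choose $h>0$ with $m(h)=c$, and let $F_h(x)\propto e^{hx}$ be the corresponding density. Since $\log(F/F_h)$ is concave, $F\ge F_h$ on some interval $[x_1,x_2]$ and $F\le F_h$ on the rest of $[-1,1]$. Hence
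\[
\int(x-x_1)(x-x_2)(F-F_h)\,d\vartheta\le0 .
\]
The two densities have equal mass and equal mean of $x$, so $\E x^2$ is no larger under $F$ than under $F_h$. It therefore suffices to treat $F_h$.

For $F_h$ we have $S=m/h$ by \eqref{eq:ibp}, and $V=m'$. The ratio $\gamma(h)=V/S$ satisfies $\gamma=hm'/m$ and $1+\gamma=h(1-m^2)/m$. Put $\Delta=\gamma-(1-m^2)$. Logarithmic differentiation of $1+\gamma$ gives
\[
h\Delta'=(1+\gamma)\Big(1-\frac{\gamma}{1-m^2}\Big)+m^2\gamma\Big(2-\frac{1+\gamma}{1-m^2}\Big).
\]
Wherever $\Delta\ge0$, the first term is nonpositive and the second is negative. If $\Delta(h_0)>0$, it follows that $\Delta\ge\Delta(h_0)$ on $(0,h_0]$. This contradicts $\Delta(0^+)=0$. Hence $\gamma\le1-m^2$.
\end{proof}

\begin{lem}\label{lem:key}
For all buses $a,j,k$, we have $Y^a_{jk}\ge0$ and
\begin{equation}\label{eq:key}
|X^a_{jk}|\le(1-c_{aj}^2)\,Y^a_{jk}.
\end{equation}
By symmetry, the same holds with $c_{ak}$ in place of $c_{aj}$.
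\end{lem}

\begin{proof}
Both $X^a_{jk}$ and $Y^a_{jk}$ vanish if $j=a$. Otherwise let $\vartheta=\theta_{ja}$, $x=\cos\vartheta$, $c=c_{aj}$, and let $\rho$ be the function in \eqref{eq:pick}. Then
\[
X^a_{jk}=\E[(x-c)\re\rho],\qquad Y^a_{jk}=\E[\sin\vartheta\,\im\rho].
\]
Both expressions are linear in $\rho$, so it suffices to prove the claims for each term of \eqref{eq:pick}. The constant contributes zero to both. The term $z$ contributes $V$ and $S$, and Lemma~\ref{lem:one} applies.

Now consider $z/(z+s)$, and let $\kappa=2s/(1+s^2)$. On the unit circle,
\[
\re\frac{z}{z+s}=\frac1{1+s^2}\pm\frac\kappa2\,\frac{\sqrt{1-\kappa^2}\;x}{1+\kappa x},\qquad
\im\frac{z}{z+s}=\frac\kappa2\,\frac{\sin\vartheta}{1+\kappa x},
\]
where the sign is that of $s-1$. By Lemma~\ref{lem:two}, $1+\kappa x$ is a factor of the density of $\vartheta$. Removing one copy of it and normalizing gives another admissible density. Denote its expectation and moments by $\E_0,c_0,S_0,V_0$, and let $r=1+\kappa c_0\ge1$. Then $\E[f]=\E_0[(1+\kappa x)f]/r$, which gives
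\[
c=c_0+\kappa V_0/r,\qquad \E_0[x(x-c)]=V_0/r .
\]
The contributions $X_s$ and $Y_s$ of this term therefore satisfy
\[
Y_s=\frac{\kappa}{2r}S_0>0,\qquad |X_s|=\frac{\kappa}{2r}\,\frac{\sqrt{1-\kappa^2}}{r}\,V_0 .
\]
Let $\delta=1-c_0^2$. Lemma~\ref{lem:one} gives $V_0\le\delta S_0$, so $|X_s|/Y_s\le\delta\sqrt{1-\kappa^2}/r$. Since $V_0\le S_0$ and $V_0+S_0=\delta$, we also have $V_0\le\delta/2$. Hence
\[
1-c^2\ge1-\Big(c_0+\frac{\kappa\delta}{2r}\Big)^2
=\frac\delta r\Big(1-\frac{\kappa^2\delta}{4r}\Big)
\ge\frac\delta r\Big(1-\frac{\kappa^2}4\Big)
\ge\frac\delta r\sqrt{1-\kappa^2}\ge\frac{|X_s|}{Y_s}. \qedhere
\]
\end{proof}

\subsection*{Loss Calculation}

\emph{An upper bound of Foster type.}
Fix a reference bus $k$. Divide \eqref{eq:ward} by $c_{ak}$ and sum over $a\ne k$. Since $Y^k_{jk}=0$, the term $a=k$ may be included, and
\[
N-1=\sum_a\sum_jJ_{aj}\frac{Y^a_{jk}}{c_{ak}} .
\]
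By \eqref{eq:add} and \eqref{eq:key}, $(2-c_{aj}^2)Y^a_{jk}\ge c_{jk}-c_{aj}c_{ak}$. Grouping the two orientations of each line gives
\begin{equation}\label{eq:up}
N-1\ge\sum_{\{a,j\}}\frac{J_{aj}}{2-c_{aj}^2}\Big(\frac{c_{jk}}{c_{ak}}+\frac{c_{ak}}{c_{jk}}-2c_{aj}\Big)
\ge\frac1T\sum_e\frac{\ell_e}{2-c_e^2},
\end{equation}
where we used $y+1/y\ge2$. In particular, $\sum_e\ell_e\le2T(N-1)$.

This bound can be localized. For a set $\mathcal F$ of lines, let $\mathrm{rk}(\mathcal F)$ be the number of lines in a largest forest contained in $\mathcal F$. By (F2), deleting all other lines can only increase $\ell_e$ for $e\in\mathcal F$. Applying \eqref{eq:up} to each remaining connected component gives
\begin{equation}\label{eq:rank}
\sum_{e\in\mathcal F}\ell_e\le2T\,\mathrm{rk}(\mathcal F).
\end{equation}

\emph{A lower bound of Foster type.}
Here we use the classical argument of Mermin \cite{Mermin}. Let $\tilde L$ be the Laplacian with weights $J_ec_e>0$, and let $\tilde R_e$ be its effective resistances. For $\xi\in\mathbb{R}^N$ put $W=\xi\cdot\nabla U/T$. By (F3),
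\[
\E W^2=\E[\xi\cdot\nabla W]=\xi^T\tilde L\xi,\qquad \E[W\sin\theta_{ij}]=(\xi_i-\xi_j)c_{ij}.
\]
Let $S_e=\E\sin^2\theta_{ij}$ for $e=\{i,j\}$. The Cauchy--Schwarz inequality and maximization over $\xi$ give
\begin{equation}\label{eq:CR}
S_e\ge c_e^2\tilde R_e\ge c_e^2\,TR_e ,
\end{equation}
where the second inequality follows from $\tilde L\preceq L_B/T$. By Lemma~\ref{lem:two}, the bounds \eqref{eq:S} apply to $S_e$. Foster's theorem for $\tilde L$ now yields
\begin{equation}\label{eq:low}
N-1=\sum_eJ_ec_e\tilde R_e\le\sum_e\frac{J_eS_e}{c_e}\le\frac1T\sum_e\frac{(1+c_e)\,\ell_e}{2c_e(2-c_e)} .
\end{equation}

\emph{Bounds in terms of the degrees.}
Let $D=\sum_i\min\{d_i,T\}$. By \eqref{eq:rank}, the lines with both ends in $\{i:d_i>T\}$ contribute at most $2T\,\#\{i:d_i>T\}$ to $\sum_e\ell_e$. Since $\ell_e\le2b_e$ by (F1), the other lines contribute at most $2\sum_{i:\,d_i\le T}d_i$. Thus $\sum_e\ell_e\le2D$.

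For the reverse direction, condition on all angles except $\theta_a$. Then $\theta_a$ has a shifted von Mises law with parameter $h=|\sum_jJ_{aj}z_j|\le h_a:=d_a/T$. The conditional mean of $\sum_jJ_{aj}\cos\theta_{aj}$ is $h\,m(h)\le h_am(h_a)$. Therefore
\[
\sum_e\ell_e=\sum_a\sum_jb_{aj}(1-c_{aj})\ge T\sum_ah_a\big(1-m(h_a)\big).
\]
We claim that $h(1-m(h))\ge\frac12\min\{h,1\}$. This is clear if $m\le\frac12$. If $m>\frac12$, then \eqref{eq:S} with $S=m/h$ gives $h(1-m)\ge m(2-m)/(1+m)\ge\frac12$. Hence $\sum_e\ell_e\ge D/2$.

Together with \eqref{eq:P}, these calculations prove the main result.

\begin{thm}\label{thm:main}
For the system \eqref{eq:swing} on any connected network and for any $T>0$,
\begin{equation}\label{eq:foster}
\sum_e\frac{\ell_e}{2-c_e^2}\;\le\;T(N-1)\;\le\;\sum_e\frac{(1+c_e)\,\ell_e}{2c_e(2-c_e)} .
\end{equation}
If all lines have the same ratio $\alpha$, then
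\begin{equation}\label{eq:main}
\boxed{\;P\le2\alpha T(N-1)=2\Plin,\qquad
\frac\alpha2\sum_i\min\{d_i,T\}\le P\le2\alpha\sum_i\min\{d_i,T\}.\;}
\end{equation}
\end{thm}

Section~\ref{sec:ex} shows that none of the three constants in \eqref{eq:main} can be improved. If every bus has $d_i\ge T$, the losses lie between $\frac12\alpha TN$ and $2\alpha T(N-1)$, whatever the topology.

\subsection*{Accuracy of the $H^2$ Norm for Nonlinear Swing Dynamics}

Both weights in \eqref{eq:foster} tend to one as $c_e\to1$. This leads to error bounds for the linear formula in three settings. The second applies to dense networks, such as those produced by Kron reduction, in which individual lines may be very weak.

\begin{thm}\label{thm:acc}
Consider \eqref{eq:swing} on a connected network, and let $\eta=1.1\,T/b_{\min}$.
\begin{enumerate}[(a)]
\item \emph{Strong lines.} Suppose that all ratios $\alpha_e$ are equal. Then $P\le(1+\eta)\Plin$. If $T\le\frac34b_{\min}$, then also $P>\Plin$.
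\item \emph{Few small eigenvalues.} Suppose that all ratios $\alpha_e$ are equal, and let $0<\varepsilon<1$. If at most $\varepsilon^3N$ eigenvalues of $L_B$, including the zero eigenvalue, are smaller than $T/\varepsilon$, then
\[
1-3\varepsilon\le P/\Plin\le1+9\varepsilon .
\]
\item \emph{Unequal ratios.} For arbitrary ratios $\alpha_e$ with maximum $\alpha_{\max}$,
\[
P\le2T\max_{\mathcal T}\sum_{e\in\mathcal T}\alpha_e,\qquad
|P-\Plin|\le2\eta\,\alpha_{\max}T(N-1),
\]
where $\mathcal T$ ranges over the spanning trees of the network.
\end{enumerate}
\end{thm}

\begin{proof}[Proof of (a)]
Lemmas~\ref{lem:two} and~\ref{lem:one} give $J_e(1-c_e^2)\le J_eS_e(2-c_e^2)\le c_e(2-c_e^2)$. On $[0,1]$ we have $c(2-c^2)\le\frac43\sqrt{2/3}<1.1$. We also have $c(2-c^2)<\frac23(1+c)$, because $3c^3-4c+2\ge\frac29$. Therefore
\begin{equation}\label{eq:edge}
1-c_e^2\le\eta,\qquad 1-c_e<\frac{2T}{3b_e}.
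\end{equation}
The first bound and the left side of \eqref{eq:foster} give
\begin{equation}\label{eq:sumeta}
\sum_e\ell_e\le(1+\eta)T(N-1).
\end{equation}
If $T\le\frac34b_{\min}$, the second bound gives $\frac12<c_e<1$ for every line. In this range $1+c_e<2c_e(2-c_e)$, so the right side of \eqref{eq:foster} gives $\sum_e\ell_e>T(N-1)$.
\end{proof}

\begin{proof}[Proof of (b)]
Rescale the susceptances so that $T=1$. Then
\[
P/\Plin=\frac{\sum_e\ell_e}{N-1}=\frac{2\,\E U}{N-1}.
\]

For the lower bound, \eqref{eq:CR} and $S_e\le1-c_e^2$ give $c_e^2\le1/(1+R_e)$. For $e=\{i,j\}$ it follows that
\[
2(1-c_e)\ge1-c_e^2\ge\frac{R_e}{1+R_e}
=\max_\xi\frac{(\xi_i-\xi_j)^2}{\xi^TL_B\xi+(\xi_i-\xi_j)^2}
\ge\max_\xi\frac{(\xi_i-\xi_j)^2}{\xi^T(L_B+2I)\xi}.
\]
The last maximum is the quadratic form of $(L_B+2I)^{-1}$ at the incidence vector of $e$. Multiplying by $b_e$ and summing gives
\[
\sum_e\ell_e\ge\tr\big(L_B(L_B+2I)^{-1}\big)\ge\frac{(1-\varepsilon^3)N}{1+2\varepsilon}\ge(1-3\varepsilon)(N-1).
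\]

For the upper bound, Theorem~\ref{thm:main} lets us assume $\varepsilon\le\frac19$. Add an auxiliary bus $0$, joined to every bus by a line of susceptance $\varepsilon^2$. The enlarged network has energy
\[
\hat U=U+\varepsilon^2\sum_{i=1}^N(1-\cos\theta_{i0}).
\]
Let $\tau=1/(1+\varepsilon)$. Hats will denote quantities for the density proportional to $e^{-\tau\hat U}$, whose couplings are $\hat J_{ij}=\tau b_{ij}$ and $\hat J_{i0}=\tau\varepsilon^2$.

We first compare the two networks. Put $Z(s)=\int e^{-sU}d\theta$ and $\hat Z(s)=\int e^{-s\hat U}d\theta\,d\theta_0$. Then $\hat Z(1)\le Z(1)$, and Jensen's inequality in $\theta_0$ gives $\hat Z(\tau)\ge e^{-\tau\varepsilon^2N}Z(\tau)$. By convexity of $\log Z$ and $\log\hat Z$,
\[
(1-\tau)\E U\le\log\frac{Z(\tau)}{Z(1)}\le\tau\varepsilon^2N+\log\frac{\hat Z(\tau)}{\hat Z(1)}
\le\tau\varepsilon^2N+(1-\tau)\hat\E\hat U .
\]
Thus
\begin{equation}\label{eq:compare}
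\E U\le\varepsilon N+\hat\E\hat U .
\end{equation}

Next, let $G\succeq0$ be the covariance matrix of $(e^{\ii\theta_{i0}})_{i=1}^N$ in the enlarged network. Its entries are
\[
G_{ij}=\hat c_{ij}-\hat c_{i0}\hat c_{j0}=\hat X^0_{ij}+\hat Y^0_{ij}.
\]
Apply \eqref{eq:add}, \eqref{eq:ward} and the symmetric form of Lemma~\ref{lem:key} with $k=0$. For $a\ne0$ they give
\[
\sum_{j=0}^N\hat J_{aj}\Big(\frac{\hat c_{j0}}{\hat c_{a0}}-\hat c_{aj}\Big)\le2-\hat c_{a0}^2=1+G_{aa}.
\]
For $a=0$ the left side is zero. Summing over $a$ and grouping orientations as in \eqref{eq:up}, we obtain
\begin{equation}\label{eq:ghost}
2\tau\,\hat\E\hat U\le N+\tr G\le2N .
\end{equation}

It remains to improve the bound on $\tr G$. By Lemma~\ref{lem:key}, $0\le G_{ij}\le2\hat Y^0_{ij}$. By \eqref{eq:ward} with $a=0$, $\tau\varepsilon^2\sum_j\hat Y^0_{ij}=\hat c_{i0}\le1$. The row sums of $G$, and hence its norm, are therefore at most $2/(\tau\varepsilon^2)$. Also $G\preceq(\hat c_{ij})_{i,j=1}^N$, so \eqref{eq:ghost} gives
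\[
\tr(L_BG)\le2\hat\E U\le2\hat\E\hat U\le2N/\tau .
\]
Evaluate $\tr G$ in an orthonormal eigenbasis of $L_B$, separating the eigenvalues below $1/\varepsilon$ from the others. This gives
\[
\tr G\le\varepsilon^3N\|G\|+\varepsilon\tr(L_BG)\le4\varepsilon(1+\varepsilon)N .
\]
By \eqref{eq:compare} and \eqref{eq:ghost},
\[
2\,\E U\le N\big[1+3\varepsilon+4\varepsilon(1+\varepsilon)^2\big]\le(1+8\varepsilon)N .
\]
Finally, the zero eigenvalue forces $\varepsilon^3N\ge1$, so $N-1\ge(1-\varepsilon^3)N$. The claim follows from $(1+9\varepsilon)(1-\varepsilon^3)\ge1+8\varepsilon$.
\end{proof}

\begin{proof}[Proof of (c)]
Let $\mathcal F_s=\{e:\alpha_e>s\}$. Build a spanning tree $\mathcal T$ greedily, in decreasing order of $\alpha_e$. For every $s$ it contains exactly $\mathrm{rk}(\mathcal F_s)$ lines of $\mathcal F_s$. By \eqref{eq:rank},
\[
P=\int_0^\infty\sum_{e\in\mathcal F_s}\ell_e\,ds\le2T\int_0^\infty\mathrm{rk}(\mathcal F_s)\,ds=2T\sum_{e\in\mathcal T}\alpha_e .
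\]
For the second claim, \eqref{eq:CR} and \eqref{eq:edge} give
\[
\ell_e\ge b_e(1-c_e^2)\ge b_eS_e\ge(1-\eta)Tb_eR_e .
\]
The numbers $\ell_e-(1-\eta)Tb_eR_e$ are thus nonnegative. By \eqref{eq:sumeta} and Foster's theorem, their sum is at most $2\eta T(N-1)$. Weighting them by $\alpha_e$ gives
\[
0\le P-(1-\eta)\Plin\le2\eta\,\alpha_{\max}T(N-1).
\]
The claim follows because $0\le\Plin\le\alpha_{\max}T(N-1)$.
\end{proof}

\section{Examples}\label{sec:ex}

We compare radial and fully connected networks, both with a common ratio $\alpha$. The linear theory assigns them the same losses.

In a radial network the line angles are independent under \eqref{eq:gibbs}, and $c_e=m(b_e/T)$. Suppose that all susceptances equal $b$. The expansion $m(h)=1-\frac1{2h}-\frac1{8h^2}+O(h^{-3})$ gives, for every $N$,
\[
\frac{P}{\Plin}=\frac{2b}{T}\big(1-m(b/T)\big)=1+\frac{T}{4b}+O\big(T^2/b^2\big).
\]
The error bound in Theorem~\ref{thm:acc}(a) therefore has the right order. For $N=2$ and $T\le b$ we have $\Plin=\frac\alpha2\sum_i\min\{d_i,T\}$. Letting $T/b\to0$ shows that the constant $\frac12$ in \eqref{eq:main} is optimal.

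Now take the complete graph with all susceptances equal to $b=2T/(N+\sqrt N)$. By symmetry, all $c_e$ have a common value $c$. We bound it by the method of Aizenman and Simon \cite{AS}. By (F1),
\[
Y^a_{jk}=\tfrac12\big(c_{jk}-\E\cos(\theta_j+\theta_k-2\theta_a)\big)\le\tfrac12c_{jk}.
\]
Equation \eqref{eq:ward} then gives $c\le(1+(N-2)c)/(N+\sqrt N)$, that is, $c\le1/(\sqrt N+2)$. Hence
\[
\frac{P}{\Plin}=\frac{Nb}{T}(1-c)\ge\frac{2\sqrt N}{\sqrt N+2}\longrightarrow2\qquad(N\to\infty).
\]
Since $\sum_i\min\{d_i,T\}\le NT$, both upper constants in \eqref{eq:main} are optimal. These extremal networks have very weak lines and little phase coherence.

By \eqref{eq:edge}, every line satisfies $\ell_e<\frac43T$, so every radial network has $P<\frac43\Plin$. For $N\ge16$, the complete network above therefore loses more power than any radial network with the same $N$, $T$ and $\alpha$.

\section{Conclusions}\label{sec:conc}

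We have bounded the resistive losses of the nonlinear swing equations with zero net injections and white noise proportional to damping. For a common resistance-to-reactance ratio, the losses do depend on topology, but no network loses more than twice the amount predicted in \cite{BG}. The losses grow linearly with the number of generators whenever each bus has total susceptance at least $T$. The $H^2$ norm approximates them uniformly in network size when all lines are strong, or when only a small fraction of the Laplacian eigenvalues are small.

The proofs depend on the explicit stationary law \eqref{eq:gibbs}. With nonzero injections, unequal noise-to-damping ratios, or conductances in the dynamics, the stationary law is in general no longer of this form. We leave open whether comparable bounds hold in those cases.

\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:LY}}

The argument follows Lieb and Sokal \cite{LS}. Let $\Omega$ be the set on which all variables $u_i,v_i$ lie in $\HH$. Let $\mathcal P$ be the class of polynomials that have nonnegative coefficients, constant term at least one, and no zero in $\Omega$. Let $\overline{\mathcal P}$ be its closure under locally uniform convergence of entire functions.

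If a polynomial $p$ has no zero in $\Omega$, then
\begin{equation}\label{eq:GL}
\re(\partial p/p)\ge0\quad\text{on }\Omega
\end{equation}
for every partial derivative $\partial$. Indeed, as a function of the corresponding variable $y$, the quotient is a sum of terms $1/(y-y_n)$ with $\re y_n\le0$.

We claim that $1+w\,\partial_{u_i}\partial_{v_j}$ preserves $\mathcal P$ for $w\ge0$. The conditions on the coefficients are clearly preserved. Let $p\in\mathcal P$ and $q=w\,\partial_{v_j}p$. We may assume $q\not\equiv0$. By \eqref{eq:GL}, $\re(q/p)\ge0$ on $\Omega$. This inequality is strict: either $q/p$ is a positive constant, or the open mapping theorem applies. Thus $q$ has no zero in $\Omega$, and $\re(p/q)>0$. Applying \eqref{eq:GL} to $q$ gives
\[
\re\frac{p+\partial_{u_i}q}{q}>0\quad\text{on }\Omega,
\]
which proves the claim. By continuity, the operator also preserves $\overline{\mathcal P}$.

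When all couplings vanish, $\Phi$ equals
\[
\Phi_0=\prod_iI_0\big(2\sqrt{u_iv_i}\big)=\prod_i\prod_{n\ge1}\Big(1+\frac{4u_iv_i}{j_{0,n}^2}\Big),
\]
where $j_{0,n}$ are the positive zeros of the Bessel function of order zero. A product of two points of $\HH$ is never a negative real number, so $\Phi_0\in\overline{\mathcal P}$. Under the integral defining $\Phi_0$, the operator $\partial_{u_i}\partial_{v_j}$ multiplies the integrand by $z_i\bar z_j$. Hence, locally uniformly,
\[
\Phi=\lim_{n\to\infty}\prod_{i\ne j}\Big(1+\frac{J_{ij}}{2n}\,\partial_{u_i}\partial_{v_j}\Big)^n\Phi_0 ,
\]
where the product is over ordered pairs. Therefore $\Phi\in\overline{\mathcal P}$.

Since $\Phi(0,0)\ge1$, Hurwitz's theorem shows that $\Phi$ has no zero in $\Omega$. Now let any chosen set of variables tend to zero through positive values. The limit is an entire function of the remaining variables and is nonzero at the origin. By Hurwitz's theorem again, it has no zero when those variables lie in $\HH$. Finally, \eqref{eq:GL} passes to $\Phi$ on $\Omega$ by convergence, and to points with some zero coordinates by continuity. \hfill$\square$

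\end{document}
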